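# APPROXIMATION THRESHOLDS FOR CAPACITATED VERTEX COVER WITH MULTIPLE SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *capacitated vertex cover* (CVC) one buys copies of the vertices of a hypergraph whose edges have size at most $\Delta$, and assigns each edge to an endpoint with enough capacity. The classical approximation ratios are $\Delta$ for unit demands and $\Delta+1$ for separable or inseparable demands. We study the problem in which the same copies must serve every demand scenario on an explicit list. If edges may be reassigned in each scenario, we attain the classical ratios for any number of scenarios. Assuming the Unique Games Conjecture (UGC), we prove that for every fixed $\Delta\ge2$ these ratios are NP-hard to improve by any constant. Thus in graphs the threshold for nonunit demands is 3 rather than 2. The algorithm for nonunit demands rests on a rounding theorem: if $x$ is a convex combination of feasible multiplicity vectors, then $\lfloor(\Delta+1)x\rfloor$ is feasible. It also gives ratio $\Delta+1$ for minimizing the maximum of several weight functions, and we prove matching NP-hardness without the UGC. Finally, if a single assignment must serve all scenarios and parallel edges are allowed, the threshold under the UGC is $2\Delta$.

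**Key words.** approximation algorithms, capacitated covering, robust optimization, LP rounding, hardness of approximation

**AMS subject classifications.** 68W25, 68Q17, 90C27

## 1. Introduction.

**1.1. The problems.** Let $(V,E)$ be a hypergraph whose edges have at most $\Delta$ vertices, where $\Delta\ge 2$. Parallel edges are allowed. We may buy any number $\alpha(v)$ of copies of a vertex $v$, each of *capacity* $c(v)$ and *weight* $w(v)$. A *scenario* is a demand function $\ell:E\to\mathbb Z_{\ge0}$, and an edge is *present* in it if its demand is positive.

The vector $\alpha$ *serves* a scenario if each present edge can be assigned to one of its endpoints so that the set $A(v)$ assigned to $v$ fits into $\alpha(v)$ copies. As in [2], there are three variants.

- With *separable demands*, $A(v)$ fits if its total demand is at most $\alpha(v)c(v)$.
- With *inseparable demands*, $A(v)$ must be packed into $\alpha(v)$ bins of size $c(v)$.
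- With *unit demands*, $\ell$ takes only the values 0 and 1, and the two conditions agree.

In no variant may an edge be divided between different endpoints. CVC asks for a vector $\alpha$ that serves one given scenario and minimizes $w\cdot\alpha$.

Our input contains an explicit list of scenarios $\ell_1,\dots,\ell_K$, and $\alpha$ must serve all of them. We consider three problems.

- In *robust* CVC we minimize $w\cdot\alpha$, and each scenario has its own assignment.
- In *min-max* CVC we are also given a list of weight functions $w_1,\dots,w_J$, and we minimize $\max_j w_j\cdot\alpha$.
- *Static* CVC is robust CVC with the restriction that an edge goes to the same endpoint whenever it is present. The packing into the copies of that endpoint may change.

**1.2. Motivation.** Bar-Yehuda, Flysher, Mestre, and Rawitz [2] use CVC to model the installation of transmitters at base stations. Transmitters are installed once, while traffic changes during the day. This leads to robust CVC if receiving areas can be handed over between stations, and to static CVC if they cannot. Solving each scenario separately and taking the coordinatewise maximum may lose a factor of $K$.

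A second motivation is the gap between $\Delta$ and $\Delta+1$. The algorithms of [2, 12] pay an extra unit for nonunit demands, while the lower bound inherited from vertex cover is only $\Delta$. One would like to know whether this unit reflects a real difficulty. We show that, under the UGC, it does once the copies must serve many scenarios.

**1.3. Related work.** Guha et al. [12] introduced CVC and gave ratios $\Delta$ and $\Delta+1$ for unit and separable demands. They also gave a simple LP rounding with ratio 4 in graphs. Gandhi et al. [10] obtained ratio 2 for unit demands in graphs by dependent rounding. Bar-Yehuda et al. [2] obtained $\Delta+1$ for inseparable demands, and extended all three ratios to partial and prize collecting covers. These results concern one scenario and one weight function.

When the number of copies is bounded, the weighted problem is as hard as set cover [6], while the unweighted problem with unit demands has a $\Delta$-approximation [14, 25]. Dabas, Khuller, and Rivkin [7] study unit demands with several covering requirements. They round each $x_v\ge1/(\Delta+1)$ to $\lceil(\Delta+1)x_v/2\rceil$, which essentially gives the unit demands case of our rounding theorem. Their assignment is fractional, and only for unit demands does a flow make it integral without loss.

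Uncertain demands have been studied for uncapacitated vertex cover, whose two-stage stochastic version has a 2-approximation [22] (see also [24]), and for metric facility location with soft capacities [9]. We know of no earlier treatment of the three problems above.

Khot and Regev [16] proved that, under the UGC [15], vertex cover in $\Delta$-uniform hypergraphs is NP-hard to approximate within $\Delta-\varepsilon$. Kumar et al. [17] extended their method to monotone constraints of bounded arity, and we use it in section 5.3. A recent preprint [21] obtains the bound for graphs unconditionally, and a proof of the UGC itself has been reported (see the introduction of [26]). We keep the UGC as an explicit hypothesis.

**1.4. Our results.** For each entry $\rho$ of the following table we give a deterministic polynomial time $\rho$-approximation algorithm. For every fixed $\Delta\ge2$ and $\varepsilon>0$, ratio $\rho-\varepsilon$ is NP-hard under the hypothesis in the last column.

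| | unit | separable | inseparable | hypothesis |
|---|---|---|---|---|
| robust CVC | $\Delta$ | $\Delta+1$ | $\Delta+1$ | UGC |
| min-max CVC | $\Delta+1$ | $\Delta+1$ | $\Delta+1$ | none |
| static CVC | $2\Delta$ | $2\Delta$ | $2\Delta$ | UGC |

The lower bound $\Delta$ is that of [16], and the upper bound $2\Delta$ adapts the simple rounding of [12].

The main result is the threshold $\Delta+1$ in the first row. The lower bound needs only unit weights and a constant number of scenarios, depending on $\Delta$ and $\varepsilon$. The upper bound comes from a property of ordinary CVC (Corollary 4.4): *if $x$ is a convex combination of vectors that serve a scenario, then $\lfloor(\Delta+1)x\rfloor$ serves it.* This rounding looks at neither the demands nor the weights. We also extend the ratio $\Delta+1$ to a two-stage prize collecting problem.

Two limitations should be noted. The new lower bounds do not apply to one scenario with one weight function, and the algorithms do not handle partial covering. With a separate covering requirement in each scenario, partial covering is as hard as set cover even without capacities [3]. We do not determine the threshold for a single requirement summed over the scenarios.

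**1.5. Overview.** Section 2 collects notation and known tools. Sections 3 and 4 give the algorithms for unit and nonunit demands. The lower bounds for robust and min-max CVC are proved in sections 5 and 6. Section 7 treats static CVC, and section 8 adds penalties and a second stage.

## 2. Preliminaries.

**2.1. Notation and terminology.** We write $[n]=\{1,\dots,n\}$ and $a(T)=\sum_{i\in T}a_i$. Capacities are positive integers and weights are nonnegative integers. We assume that the instance is feasible and that every edge is present in some scenario.

Let $E_t$ be the set of edges present in scenario $t$, and let $E_t(v)$ consist of those that contain $v$. For $T\subseteq E_t(v)$, let $\mathrm{cp}_{t,v}(T)$ be the least number of copies of $v$ into which $T$ fits. This function is monotone. It equals $\lceil \ell_t(T)/c(v)\rceil$ for separable demands and is at least that large for inseparable demands. In the latter case a pair $(e,v)$ is *forbidden* in scenario $t$ if $\ell_t(e)>c(v)$.

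The natural relaxation has variables $x_v\ge0$ and $y_t(e,v)\ge0$, where $e\in E_t$ and $v\in e$. Its constraints are

$$\sum_{v\in e}y_t(e,v)=1,\qquad y_t(e,v)=0\ \text{ for forbidden pairs},\tag{2.1}$$

$$y_t(e,v)\le x_v,\qquad \sum_{e\in E_t(v)}\ell_t(e)\,y_t(e,v)\le c(v)\,x_v.\tag{2.2}$$

At every moment of FIRST-FIT with unit bins, any two nonempty bins have total load greater than 1. Hence any $m\ge2$ nonempty bins have total load at least $m/2$.

**2.2. Rounding a fractional assignment.** We use the rounding of Shmoys and Tardos [23] in the following form.

LEMMA 2.1. *Let $z(e,v)\in[0,1]$ satisfy $\sum_{v\in e}z(e,v)\ge1$ for every present edge $e$. For each $v$, fix an order $e_1,\dots,e_n$ of the edges with $z(e,v)>0$. In polynomial time one can assign all present edges, using only pairs with $z(e,v)>0$, so that for all $v$ and $j$,*

$$|A(v)\cap\{e_1,\dots,e_j\}|\le\Big\lceil\sum_{i\le j}z(e_i,v)\Big\rceil.\tag{2.3}$$

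*Proof.* For each $v$ build a directed path through nodes $v_1,\dots,v_n$ to a common sink. The arc leaving $v_j$ has the right side of (2.3) as its capacity. Each edge supplies one unit of flow, and $e_j$ has an arc to $v_j$. Scaling down $z$ gives a feasible flow, so there is an integral one. ∎

**2.3. Unique games and influences.** A *unique game* is a biregular bipartite multigraph with sides $U,W$ and a permutation $\pi_f$ of $[R]$ for each edge $f$. A labeling $\Lambda:U\cup W\to[R]$ satisfies $f=(u,v)$ if $\pi_f(\Lambda(v))=\Lambda(u)$. We use a standard equivalent form of the UGC [1, 16]. For every $\kappa>0$ there is an $R$ for which the following cases are NP-hard to distinguish.

- *Yes:* some labeling satisfies all edges incident on a set $W'\subseteq W$ with $|W'|\ge(1-\kappa)|W|$.
- *No:* no labeling satisfies more than a $\kappa$ fraction of the edges.

The degrees may be assumed bounded in terms of $\kappa$, by the usual degree reduction [19]. Replace each $u\in U$, of degree $m$, by $m$ copies. Identify both the copies and the edges at $u$ with the nodes of a regular expander of constant degree, whose nontrivial normalized eigenvalues have absolute value at most $\kappa$. Give each copy duplicates of the edges adjacent to it in the expander. Then do the same to $W$. The Yes case is preserved, and by the expander mixing lemma each step raises the optimum by at most $\kappa$.

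For a function $g$ on a product probability space, the *influence* $\mathrm{Inf}_a(g)$ is the expected variance of $g$ when all coordinates other than $a$ are fixed. It is convex in $g$. A subset of $\Omega^n$ is *connected* if any two of its points are joined within it by changes of single entries.

THEOREM 2.2 (Mossel [20, Theorem 1.14 and Lemma 2.9]). *Let $\Omega$ be finite, and let $\mu$ be a distribution on $\Omega^n$ with connected support and all marginals equal to $\nu$. For every $\delta>0$ there is a $\tau>0$ such that the following holds for all $R$. If $g:(\Omega^R,\nu^R)\to[0,1]$ has mean at least $\delta$ and all influences at most $\tau$, then*
$$\mathbf E\prod_{i=1}^n g(x^i)>0,$$
*where the vectors $(x^1_a,\dots,x^n_a)$, $a\in[R]$, are independent samples from $\mu$.*

## 3. Robust capacitated vertex cover with unit demands.

For unit demands one random threshold works for all scenarios. Related roundings for a single scenario appear in [5, 10].

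THEOREM 3.1. *Robust* CVC *with unit demands has a $\Delta$-approximation algorithm.*

*Proof.* Let $(x,y)$ minimize $w\cdot x$ subject to (2.1) and (2.2). We may assume that $x_v\le|E|$. Choose $\theta$ uniformly in $(0,1/\Delta]$ and put $u=1-(\Delta-1)\theta$, so that $\Delta u$ is uniform in $[1,\Delta)$. Call $v$ *open* if $x_v\ge\theta$. Let $\alpha(v)=\lceil x_v/u\rceil$ for open vertices and $\alpha(v)=0$ for the others.

Fix a scenario $t$. Every present edge has an endpoint with $y_t(e,v)\ge1/\Delta$, and this endpoint is open. Each closed endpoint carries less than $\theta$, so the open endpoints together carry at least $u$. Apply Lemma 2.1 with $z(e,v)=\min\{1,y_t(e,v)/u\}$ at open vertices and $z(e,v)=0$ elsewhere. By (2.2), each $v$ receives at most $c(v)\alpha(v)$ edges. Thus $\alpha$ serves every scenario.

If $\Delta x_v\le1$, then $\alpha(v)$ is 1 with probability $\Delta x_v$ and is 0 otherwise. Suppose that $n<\Delta x_v\le n+1$ for an integer $n\ge1$. Then $\alpha(v)\le n+1$, with equality only if $\Delta u<\Delta x_v/n$. This has probability at most $\Delta x_v/n-1\le\Delta x_v-n$. In both cases $\mathbf E\,\alpha(v)\le\Delta x_v$. As a function of $\theta$, the vector $\alpha$ has polynomially many breakpoints, so we can try all its values. ∎

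## 4. Separable and inseparable demands.

**4.1. The algorithm.** The usual analysis of Lemma 2.1 allows the load of a vertex to grow by the demand of one edge. We cannot afford this loss, since a vertex with $x_v<2/(\Delta+1)$ must manage with a single copy. We therefore discard the first $1/(\Delta+1)$ of every assignment variable before rounding, and we strengthen the relaxation.

DEFINITION 4.1. *A* price function *for a vertex $v$ and a scenario $t$ is a nonnegative function $a$ on $E_t(v)$ such that $a(T)\le\mathrm{cp}_{t,v}(T)$ for all $T\subseteq E_t(v)$.*

For every price function, all integral solutions satisfy

$$\sum_{e\in E_t(v)}a(e)\,y_t(e,v)\le x_v.\tag{4.1}$$

Algorithm 1 handles one scenario, whose index we omit. Its input is any $y\ge 0$ that satisfies (2.1).

**Algorithm 1: ROUND$(y)$**

1. Let $z(e,v)=\min\{1,\max\{0,(\Delta+1)y(e,v)-1\}\}$.
2. Write $\ell(e)/c(v)=m(e,v)+s(e,v)$, where $m(e,v)$ is an integer and $0<s(e,v)\le1$.
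3. At each $v$, order the edges with $z(e,v)>0$ by nonincreasing $s(e,v)$.
4. Compute an assignment $A$ by Lemma 2.1.
5. For separable demands, let $r(v)=\lceil\ell(A(v))/c(v)\rceil$. For inseparable demands, pack $A(v)$ by FIRST-FIT in the order of line 3, and let $r(v)$ be the number of copies used.

Lemma 2.1 applies in line 4. Indeed, either $z(e,v)=1$ for some $v\in e$, or $\sum_{v\in e} z(e,v)\ge\Delta+1-|e|\ge1$.

LEMMA 4.2. *For every $v$ one can compute in polynomial time a price function $a$ such that*
$$r(v)\le(\Delta+1)\sum_e a(e)\,y(e,v).$$
*The encoding length of $a$ is polynomial in that of the instance, independently of $y$.*

The lemma is proved in section 4.2. We first derive its consequences, using rounding as a separation procedure in the manner of Carr et al. [4].

THEOREM 4.3. *Min-max* CVC, *and hence robust* CVC, *has a $(\Delta+1)$-approximation algorithm for unit, separable, and inseparable demands.*

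*Proof.* For an integer $B$, consider the polyhedron defined by nonnegativity, (2.1), the constraints $w_j\cdot x\le B$, and all inequalities (4.1) within the encoding length of Lemma 4.2. It is nonempty if $B\ge\mathrm{OPT}$. Run the ellipsoid method [11] to test whether it is empty.

At a query point $(x,y)$, first check the explicit constraints. If they hold, run Algorithm 1 on each $y_t$ to obtain $r_t$. If $r_t(v)>(\Delta+1)x_v$ for some $t$ and $v$, then Lemma 4.2 supplies a violated inequality (4.1). Otherwise stop and return $\alpha(v)=\max_t r_t(v)$, together with the assignments and packings. In this case $w_j\cdot\alpha\le(\Delta+1)B$ for all $j$.

In polynomial time we thus either obtain a solution or learn that $B<\mathrm{OPT}$. Binary search finds a $B$ at which the procedure succeeds while it fails at $B-1$. Since OPT is an integer, $B\le\mathrm{OPT}$. ∎

COROLLARY 4.4. *In all three variants, if $x$ is a convex combination of vectors that serve a scenario, then $\lfloor(\Delta+1)x\rfloor$ serves it.*

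*Proof.* Let $y$ be the same convex combination of the corresponding assignments. Then $(x,y)$ satisfies every inequality (4.1). By Lemma 4.2 the integer $r(v)$ is at most $(\Delta+1)x_v$. ∎

**4.2. Proof of Lemma 4.2.** Fix $v$, and number the edges of line 3 as *items* $1,\dots,n$. They have sizes $1\ge s_1\ge\dots\ge s_n>0$, integer parts $m_i\ge0$, and values $z_i\in(0,1]$. All other edges get price zero, which is harmless because cp is monotone.

Let $S=A(v)\subseteq[n]$ and $k_j=|S\cap[j]|$. If $S$ is empty, take $a=0$. Otherwise let $g$ be its first item. Define
$$\langle a\rangle=\sum_{i=1}^n a_i(1+z_i).$$
Since $z_i>0$, line 1 gives $1+z_i\le(\Delta+1)y(e_i,v)$. It therefore suffices to find a price function with $\langle a\rangle\ge r(v)$.

OBSERVATION 1. *If $a_1\ge\dots\ge a_n\ge0$, then $\langle a\rangle\ge2a(S)-a_g$.*

*Proof.* We have $j\ge k_j$, and $\sum_{i\le j}z_i>k_j-1$ by (2.3). So $\sum_{i\le j}(1+z_i)$ is at least $2k_j-1$ for $j\ge g$, and at least $2k_j=0$ for $j<g$. Multiply by $a_j-a_{j+1}$, where $a_{n+1}=0$, and sum over $j$. ∎

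Observation 1 will pay for three or more copies. The tight case is that of two copies, for which we use a form of the knapsack cover inequalities [4].

OBSERVATION 2. *If $s(S)>1$, then there is an $a\ge0$ with $\langle a\rangle\ge2$ and $a(T)\le\lceil s(T)\rceil$ for all $T\subseteq[n]$.*

*Proof.* Put $d_i=1-z_i\in[0,1)$ and $D_j=\sum_{i\le j}d_i$. Let $h\ge1$ be the last index with $D_h<1$, and define
$$D=D_h,\qquad \xi=\sum_{i>h}d_is_i,\qquad\gamma=s([n])-1 .$$
By (2.3), $j-k_j\ge\lfloor D_j\rfloor$. For $j>h$ we have $\lfloor D_j\rfloor\ge1$, and so
$$\sum_{h<i\le j}d_i<\lfloor D_j\rfloor+1-D\le(2-D)\lfloor D_j\rfloor\le(2-D)(j-k_j).$$
For $j\le h$ the sum on the left is empty, so it is again at most $(2-D)(j-k_j)$. Multiply by $s_j-s_{j+1}$, where $s_{n+1}=0$, and sum over $j$. Since $s(S)>1$, we obtain

$$\xi\le(2-D)\,s([n]\setminus S)<(2-D)\gamma.\tag{4.2}$$

Let $b_i=\gamma$ for $i\le h$ and $b_i=s_i$ for $i>h$, and put $\beta=b([n])-\gamma$. Then $\beta\ge\gamma>0$. This is clear if $h\ge2$, and if $h=1$ it follows from $\beta=s([n])-s_1$. Set $a=b/\beta$.

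Suppose that $T$ is nonempty and $s(T)\le1$, so that its complement has total size at least $\gamma$. Either the complement contains an item $i\le h$, or $b$ agrees with $s$ on it. In both cases $b([n]\setminus T)\ge\gamma$, and hence $a(T)\le1$. If $s(T)>1$, then $a(T)\le(\beta+\gamma)/\beta\le2$. Finally, (4.2) gives
$$\langle b\rangle=\sum_i b_i(2-d_i)=2(\beta+\gamma)-D\gamma-\xi>2\beta.\qquad∎$$

We now prove the lemma.

*Separable demands.* Let $r=\lceil s(S)\rceil$. We first find $a\ge0$ with $\langle a\rangle\ge r$ and $a(T)\le\lceil s(T)\rceil$ for all $T$.

- If $r=1$, give price 1 to $g$ and price 0 to the other items.
- If $r=2$, use Observation 2.
- If $r\ge3$, take $a=s$. By Observation 1, $\langle a\rangle>2(r-1)-1\ge r$.

Since $\mathrm{cp}(T)=m(T)+\lceil s(T)\rceil$, the sum $m+a$ is a price function. It satisfies $\langle m+a\rangle\ge m(S)+r=r(v)$.

*Inseparable demands.* Forbidden pairs have $z=0$, so all $m_i$ vanish. Let $r=r(v)$. If $r=1$, proceed as above. If $r=2$, then $s(S)>1$ and Observation 2 applies.

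Let $r\ge3$, and let $q$ be the size of the first item placed in the last bin. We use the prices behind the bin packing bound of Martello and Toth [18]:
$$a_i=\begin{cases}0&\text{if } s_i<q,\\ 1&\text{if } s_i\ge q\text{ and }s_i>1-q,\\ s_i&\text{otherwise.}\end{cases}$$
An item of the second kind can share a bin only with items of price zero, and all other items have $a_i\le s_i$. Thus every feasible bin has price at most 1, and $a$ is a price function. It is also nonincreasing in $i$.

Let $S_1,\dots,S_r$ be the contents of the bins just after the last bin is opened. All their items have size at least $q$, so $a\ge s$ on them. By the property of FIRST-FIT in section 2.1,
$$2a(S_2\cup\dots\cup S_r)\ge r-1 .$$
The first bin contains $g$, and $s(S_1)>1-q$. If $S_1=\{g\}$, then $a_g=1$ and $2a(S_1)-a_g=1$. Otherwise $s_g+q\le s(S_1)\le1$. Then $a_g=s_g$, and
$$2a(S_1)-a_g\ge(s_g+q)+(1-q)-s_g=1.$$
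Observation 1 now gives $\langle a\rangle\ge r$.

Each price above is determined by a subset of the sizes and an index, through sums and at most one division. Hence its encoding length is polynomial in that of the instance. ∎

## 5. Hardness of robust capacitated vertex cover.

**5.1. The reduction.** We need a scenario that one copy of every vertex cannot serve, although a random solution serves it with only about $2/(\Delta+1)$ copies of each vertex in expectation. By Corollary 4.4, no smaller value is possible.

Fix an integer $k\ge7$ and define $Q(M)=((M+1)(\Delta-1))^{k(\Delta-1)}$. Call a triple of capacities $(c_1,c_2,c_3)$ *admissible* if $M=c_1/c_2$ is an integer, $M\ge k$, $Q(M)\,c_3\le c_2$, and $k-1$ divides $c_3$.

LEMMA 5.1. *For every admissible triple there is a hypergraph with one scenario, called a* gadget, *whose capacities belong to the triple and whose edges have size $\Delta$. Each edge fits into one copy of each of its endpoints. Moreover:*

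1. *No vector with entries at most 1 serves the gadget, even with separable demands.*
2. *Some random vector $X$ with entries in $\{0,1,2\}$ always serves the gadget, even with inseparable demands, and for every vertex $v$,*
$$\Pr[X_v\ge1]\le\frac2{\Delta+1}+\frac2k,\qquad\Pr[X_v=2]\le\frac2k.$$

A single gadget forces a second copy of only one vertex. The next lemma lets us force a second copy of almost every vertex.

LEMMA 5.2. *Assume the UGC. Let $P\subseteq\{0,1,2\}^n$ be closed under increasing entries, and let $0<\eta<p<1$ be rational. Suppose that some random $X\in P$ satisfies $\Pr[X_i\ge1]\le p$ and $\Pr[X_i=2]\le\eta$ for all $i$. Then for every $\delta>0$ there is a constant $D$ with the following property. Given a set $N$ and a family of $n$-tuples of distinct elements of $N$, with each element in at most $D$ tuples, it is NP-hard to distinguish these cases.*

- *Yes: some $\sigma:N\to\{0,1,2\}$ with $\sum_v\sigma(v)\le(p+\eta+\delta)|N|$ maps every tuple into $P$.*
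- *No: every subset of $N$ of size at least $\delta|N|$ contains a tuple.*

We prove these lemmas in sections 5.2 and 5.3. Together they give the lower bound.

THEOREM 5.3. *Assume the UGC. For every $\Delta\ge2$ and $\varepsilon>0$, robust* CVC *with separable or inseparable demands is NP-hard to approximate within $\Delta+1-\varepsilon$. This holds with unit weights, and with the capacities, the demands, and the number of scenarios bounded in terms of $\Delta$ and $\varepsilon$.*

*Proof.* A gadget uses three capacities, and a solution could buy second copies for only one of them. To make this expensive we use $H$ layers of vertices. Let $C_1=1$ and $C_{h+1}=C_h/(k\,Q(C_1/C_h))$ for $h<H$, and then multiply all these numbers by $(k-1)/C_H$. Since $Q$ is increasing, $(C_{h_1},C_{h_2},C_{h_3})$ is admissible whenever $h_1<h_2<h_3$.

Let $G$ be the disjoint union of the gadgets of all these triples. Number its vertices $1,\dots,n$, and let $C_{h(i)}$ be the capacity of vertex $i$. Let $P$ be the set of vectors in $\{0,1,2\}^n$ that serve $G$ with inseparable demands. By Lemma 5.1, we may apply Lemma 5.2 with $p=2/(\Delta+1)+2/k$ and $\eta=2/k$.

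Given $N$ and its tuples, put $V=N\times[H]$. The vertex $(v,h)$ has capacity $C_h$ and weight 1. For each tuple $(v_1,\dots,v_n)$ create a scenario consisting of a copy of $G$ in which vertex $i$ is placed at $(v_i,h(i))$.

In the Yes case, $\alpha(v,h)=\sigma(v)$ serves every scenario. Hence
$$\mathrm{OPT}\le\Big(\frac2{\Delta+1}+\frac4k+\delta\Big)|V|.$$

In the No case, let $\alpha$ serve every scenario. Fix three layers, and consider the set of $v\in N$ with $\alpha(v,h)\le1$ in all three. By part 1 of Lemma 5.1 this set contains no tuple, so it has fewer than $\delta|N|$ elements. It follows that all but $H^3\delta|N|$ elements of $N$ have at least two copies in at least $H-2$ layers. Hence
$$\mathrm{OPT}\ge2(1-2/H)(1-H^3\delta)|V|.$$
The ratio of the two bounds exceeds $\Delta+1-\varepsilon$ if we take $k$ and $H$ large and then $\delta$ small.

Finally, greedily color the tuples with $nD$ colors so that intersecting tuples get different colors. Scenarios of the same color have disjoint vertex sets, so merging them does not change the feasible vectors. This leaves at most $nD$ scenarios. ∎

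**5.2. Proof of Lemma 5.1.** The gadget has three kinds of vertices: *selectors*, *switches*, and *checkers*. A switch with one copy must choose between one heavy edge and many light ones, a device familiar from graph balancing [8].

For each $(b,j)\in[\Delta-1]\times[k]$ there is a selector $u_{b,j}$ of capacity $c_1$. It owns switches $v_{b,j,i,a}$ of capacity $c_2$, where $i\in[M+1]$ and $a\in[\Delta]\setminus\{b\}$. For each $i\in[M+1]$ there is a *heavy* edge
$$e_{b,j,i}=\{u_{b,j}\}\cup\{v_{b,j,i,a}:a\in[\Delta]\setminus\{b\}\}$$
of demand $c_2$. One copy of a selector can hold $M$ of its $M+1$ edges.

Let $\psi$ range over the $Q(M)$ ways to choose a switch $\psi(b,j)$ of every selector $u_{b,j}$. For each $\psi$ there is a checker $q_\psi$ of capacity $c_3$. For each $j\in[k]$ there is a *light* edge
$$f_{\psi,j}=\{q_\psi\}\cup\{\psi(b,j):b\in[\Delta-1]\}$$
of demand $c_3/(k-1)$. One copy of a checker can hold $k-1$ of its $k$ edges.

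A switch lies in one heavy edge, which fills one copy exactly. Its light edges have total demand at most $Q(M)c_3\le c_2$, so together they fit into one copy.

*Part 1.* Suppose that every vertex has at most one copy. Each selector $u_{b,j}$ must leave a heavy edge to one of its switches, which is then full. Call this switch $\psi(b,j)$. All $k$ edges of the checker $q_\psi$ must now go to $q_\psi$, and they do not fit.

*Part 2.* Choose $\phi\in\{0,\dots,\Delta\}$ and $j^*\in[k]$ uniformly and independently. Give two copies to each switch $v_{b,j,i,a}$ with $i=j^*$ or $j=j^*$. Among the other vertices, give one copy

- to $u_{b,j}$ if $\phi\in\{0,b\}$,
- to $v_{b,j,i,a}$ if $\phi\in\{a,b\}$,
- to $q_\psi$ if $\phi\in\{0,\Delta\}$.

The remaining vertices get no copies. The probability bounds are immediate.

Assign each edge that contains a switch with two copies to such a switch. That switch puts its heavy edge in one copy and its light edges in the other. This covers every $e_{b,j,j^*}$ and every $f_{\psi,j^*}$, so each selector and each checker is relieved of at least one edge.

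A remaining heavy edge $e_{b,j,i}$ goes to its selector if $\phi\in\{0,b\}$, and to $v_{b,j,i,\phi}$ otherwise. A remaining light edge $f_{\psi,j}$ goes to its checker if $\phi\in\{0,\Delta\}$, and to $\psi(\phi,j)$ otherwise. Selectors and checkers stay within capacity. A switch $v_{b,j,i,a}$ with one copy receives its heavy edge only if $\phi=a$, and light edges only if $\phi=b$. Since $a\ne b$, it also stays within capacity. ∎

**5.3. Proof of Lemma 5.2.** We follow the long code reductions of [16, 17]. Let $\Omega=\{0,1,2\}$. By randomly increasing entries, we may assume that every $X_i$ takes the values $0,1,2$ with probabilities exactly $1-p$, $p-\eta$, $\eta$.

Fix a rational $\zeta$ with $0<\zeta\le\min\{1,\delta\}/8$. To apply *noise* to a vector is to replace each entry by 2 independently with probability $\zeta$. Let $\mu_1$ and $\mu_2$ be the distributions of $X$ after one and two applications of noise, and let $\nu_1$ and $\nu_2$ be their marginals. Both $\mu_1$ and $\mu_2$ are supported on $P$. The support of $\mu_1$ is connected through $(2,\dots,2)$, and the mean of $\nu_2$ is at most $p+\eta+\delta/2$.

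For $h:\Omega^R\to[0,1]$, let $(Th)(x)$ be the expected value of $h$ after noise is applied to $x$. With influences taken under $\nu_1^R$, we claim that

$$\sum_{a\in[R]}\mathrm{Inf}_a(Th)\le1/\zeta.\tag{5.1}$$

In one coordinate, $T:L^2(\nu_2)\to L^2(\nu_1)$ preserves constants and means, and
$$\mathrm{Var}_{\nu_1}(Th)=(1-\zeta)^2\,\mathrm{Var}_{\nu_1}(h)\le(1-\zeta)\,\mathrm{Var}_{\nu_2}(h).$$
In $R$ coordinates, expand $h$ in the product of the singular bases of this operator. A term that depends on $j$ coordinates contributes to $j$ influences, and $T$ multiplies its squared norm by at most $(1-\zeta)^j$. Since $j(1-\zeta)^j\le1/\zeta$ and $\|h\|_2\le1$, (5.1) follows.

Let $\tau$ be given by Theorem 2.2 for $\mu_1$ and $\delta/4$. Take a unique game of bounded degree with $\kappa<\min\{\delta/4,\ \delta\zeta\tau^2/16\}$.

*Construction.* For each $v\in W$ and $x\in\Omega^R$ create a *cloud* of $\Gamma\nu_2^R(x)$ elements. The constant $\Gamma$ is chosen so that all cloud sizes are integers and are at least $2n/\delta$. Let $N$ be the union of the clouds. Write $(x\circ\pi)_a=x_{\pi(a)}$.

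Take any $u\in U$ and any edges $f_i=(u,v_i)$, $i\in[n]$, with repetitions allowed. Take any $x^1,\dots,x^n\in\Omega^R$ such that $(x^1_a,\dots,x^n_a)\in P$ for all $a$. Include every tuple of distinct elements whose $i$th entry lies in the cloud of $(v_i,x^i\circ\pi_{f_i})$ for all $i$. Since $n$, $R$, $\Gamma$, and the degrees are constants, each element lies in a bounded number of tuples.

*Yes case.* On the cloud of $(v,x)$ let $\sigma=x_{\Lambda(v)}$ if $v\in W'$, and let $\sigma=2$ otherwise. The image of a tuple dominates $(x^1_{\Lambda(u)},\dots,x^n_{\Lambda(u)})$, so it belongs to $P$. The average of $\sigma$ is at most $p+\eta+\delta/2+2\kappa\le p+\eta+\delta$.

*No case.* Suppose that $I\subseteq N$ contains no tuple and $|I|\ge\delta|N|$. Let $h_v(x)=1$ if $I$ contains at least a $\delta/2$ fraction of the cloud of $(v,x)$, and let $h_v(x)=0$ otherwise. The mean of $h_v$ under $\nu_2^R$, averaged over $v$, is at least $\delta/2$. Define
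$$g_u(x)=\mathbf E_{f=(u,v)}\,(Th_v)(x\circ\pi_f),$$
where $f$ is a random edge at $u$. By regularity, $g_u$ has mean at least $\delta/4$ under $\nu_1^R$ for at least a $\delta/4$ fraction of the $u\in U$. Fix such a $u$.

A cloud on which $h_v$ equals 1 contains at least $n$ elements of $I$, so distinct representatives can be chosen from any $n$ such clouds, even with repetitions. Since $I$ contains no tuple,
$$\mathbf E_{\mu_1^R}\prod_i g_u(x^i)=\mathbf E_{f_1,\dots,f_n}\,\mathbf E_{\mu_2^R}\prod_i h_{v_i}(x^i\circ\pi_{f_i})=0.$$
Theorem 2.2 gives an $a$ with $\mathrm{Inf}_a(g_u)>\tau$, and we label $u$ by $a$. By convexity, at least a $\tau/2$ fraction of the edges $f=(u,v)$ satisfy $\mathrm{Inf}_{\pi_f^{-1}(a)}(Th_v)\ge\tau/2$.

Label each $v\in W$ by a random coordinate whose influence on $Th_v$ is at least $\tau/2$, if there is one. By (5.1) there are at most $2/(\zeta\tau)$ candidates. The expected fraction of satisfied edges is at least
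$$\frac\delta4\cdot\frac\tau2\cdot\frac{\zeta\tau}2>\kappa,$$
a contradiction. ∎

## 6. Hardness of min-max capacitated vertex cover.

With several weight functions, the extra unit is needed even for unit demands. Here we use the following result in place of the UGC.

THEOREM 6.1 (Guruswami and Lee [13]). *For all integers $Q,C,L\ge2$, given a $QC$-uniform hypergraph, it is NP-hard to distinguish these cases.*

- *Yes: in some coloring with $C$ colors, every edge contains every color at least $Q-1$ times.*
- *No: every coloring with $L$ colors has a monochromatic edge.*

THEOREM 6.2. *For every $\Delta\ge2$ and $\varepsilon>0$, min-max* CVC *is NP-hard to approximate within $\Delta+1-\varepsilon$, even with one scenario and unit demands.*

*Proof.* A *star* has a center $q$ and $k$ edges $\{q\}\cup\{u_{j,b}:b\in[\Delta-1]\}$, $j\in[k]$. All capacities are $k-1$. Put $\omega(q)=1$ and $\omega(u_{j,b})=2$. A vector $\alpha$ that serves the star has two copies of $q$ or a copy of a leaf. Hence $\omega(g)\alpha(g)\ge2$ for some vertex $g$ of the star.

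Use the $C=(\Delta+1)k$ colors $(\phi,j^*)\in\{0,\dots,\Delta\}\times[k]$. Each color defines a vector that serves the star: $q$ gets one copy if $\phi\in\{0,\Delta\}$, and $u_{j,b}$ gets one copy if $b=\phi$ or $j=j^*$. For each $g$, the average of $\omega(g)\alpha(g)$ over the colors is at most $2/(\Delta+1)+2/k$.

Apply Theorem 6.1 with $L$ equal to the number of vertices of a star. Create a separate star for each vertex of the given hypergraph. For each edge $F$ of that hypergraph and each star vertex $g$, create a weight function. It equals $\omega(g)$ on the vertex $g$ of every star indexed by $F$, and is zero elsewhere.

In the Yes case, use in each star the vector of its color. All but $C$ vertices of $F$ are evenly divided among the colors. Thus every weight function has value at most
$$\Big(\frac2{\Delta+1}+\frac2k+\frac2Q\Big)QC.$$
In the No case, take any feasible $\alpha$, and color each star by a vertex $g$ with $\omega(g)\alpha(g)\ge2$. A monochromatic edge gives a weight function of value at least $2QC$. The theorem follows by taking $k$ and $Q$ large. ∎

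The same star shows that the constant in Corollary 4.4 is best possible. Let $x$ be the average of the $C$ vectors above. For any $\rho<\Delta+1$ and large $k$, the vector $\lfloor\rho x\rfloor$ has at most one copy of the center and no copy of any leaf.

## 7. Static capacitated vertex cover.

When the assignment cannot depend on the scenario, the simplest rounding turns out to be optimal under the UGC.

THEOREM 7.1. *Static* CVC *has a $2\Delta$-approximation algorithm for unit, separable, and inseparable demands.*

*Proof.* Minimize $w\cdot x$ subject to (2.1) and (2.2), with a single variable $y(e,v)$ shared by all scenarios. Assign each edge to an endpoint with $y(e,v)\ge1/\Delta$. If $v$ receives an edge, then $\Delta x_v\ge1$, and its load in every scenario is at most $\Delta x_vc(v)$. Whether we round this load up or apply FIRST-FIT, at most $\max\{1,2\Delta x_v\}=2\Delta x_v$ copies are used. ∎

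THEOREM 7.2. *Assume the UGC. For every $\Delta\ge2$ and $\varepsilon>0$, static* CVC *with parallel edges is NP-hard to approximate within $2\Delta-\varepsilon$, even with unit demands, unit weights, and uniform capacities.*

*Proof.* Let $k\ge3$ and $M=k^2\Delta$. We build a gadget in which all capacities are $M-1$. It has a selector $u_{b,j}$ for each $(b,j)\in[\Delta-1]\times[k]$, and a checker $q_\psi$ for each function $\psi:[\Delta-1]\times[k]\to[M]$. For each $\psi$ and $j$ there is a bundle $F_{\psi,j}$ of $M/k$ parallel edges $\{q_\psi\}\cup\{u_{b,j}:b\in[\Delta-1]\}$. There are two kinds of scenarios, each consisting of $M$ edges.

1. For each $\psi$, the union of $F_{\psi,1},\dots,F_{\psi,k}$ is a scenario.
2. For each $(b,j)$ and all $\psi_1,\dots,\psi_M$ with $\psi_i(b,j)=i$, any choice of one edge from each $F_{\psi_i,j}$ is a scenario.

Suppose that a static solution uses at most one copy of each vertex. Then no vertex receives all edges of a scenario. By the scenarios of the second kind, for each $(b,j)$ there is a value $\psi^*(b,j)$ such that $u_{b,j}$ receives no edge of any bundle $F_{\psi,j}$ with $\psi(b,j)=\psi^*(b,j)$. But then $q_{\psi^*}$ receives all its $M$ edges, a contradiction.

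Next choose $\phi\in[\Delta]$, $j^*\in[k]$, and $i^*\in[M]$ uniformly. Let $X=2$ on the selectors with $j=j^*$ and on the checkers whose function takes the value $i^*$. Let $X=1$ on the other selectors with $b=\phi$, and on all other checkers if $\phi=\Delta$. Let $X=0$ elsewhere. Then
$$\Pr[X_v=2]\le1/k,\qquad\Pr[X_v\ge1]\le1/\Delta+1/k.$$
Assign each edge to an endpoint with the largest value of $X$, which is at least 1. Every scenario contains an edge that goes to a vertex with two copies. So in each scenario a vertex with one copy receives at most $M-1$ edges, and a vertex with two copies receives at most $M\le2(M-1)$. Hence $X$ is feasible.

Apply Lemma 5.2 to the set $P$ of feasible vectors of the gadget with entries in $\{0,1,2\}$. Take $V=N$, and place on each tuple a copy of the gadget with its own edges and scenarios. In the Yes case $\mathrm{OPT}\le(1/\Delta+2/k+\delta)|N|$. In the No case the vertices with at most one copy contain no tuple, so $\mathrm{OPT}\ge2(1-\delta)|N|$. Take $k$ large and $\delta$ small. ∎

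## 8. Two-stage prize collecting capacitated vertex cover.

Suppose that after scenario $t$ is revealed we may buy further copies of $v$ at weight $w'_t(v)$, and may leave an edge $e$ uncovered for a penalty $p_t(e)$. The goal is to minimize the first stage weight plus the expected second stage cost, under an explicitly given distribution on the scenarios. With prohibitive second stage costs this is robust CVC, so Theorem 5.3 applies to it.

THEOREM 8.1. *This problem has a $(\Delta+1)$-approximation algorithm for unit, separable, and inseparable demands.*

*Proof.* Absorb the probabilities into $w'_t$ and $p_t$, and scale all costs to integers. Add variables $x'_{t,v}\ge0$ for second stage copies and $o_t(e)\ge0$ for uncovered edges. The equation in (2.1) becomes $\sum_{v\in e}y_t(e,v)+o_t(e)=1$, and the right side of (4.1) becomes $x_v+x'_{t,v}$.

Put $\rho=\Delta+1$. Line 1 of Algorithm 1 now gives $\sum_{v\in e}z(e,v)+\rho\,o_t(e)\ge1$. In the network of Lemma 2.1, add an arc of cost $p_t(e)$ from each $e$ to the sink, and take an integral flow of minimum cost. The penalty is at most $\rho\sum_e p_t(e)o_t(e)$. The bounds (2.3) still hold, and therefore so does Lemma 4.2.

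As in Theorem 4.3, we obtain a fractional solution of cost at most OPT, together with assignments for which $r_t(v)\le\rho(x_v+x'_{t,v})$. We divide the copies between the stages by a common random shift, in the spirit of [24]. For $\theta$ uniform in $[0,1)$, let
$$\alpha(v)=\lfloor\rho x_v+\theta\rfloor,\qquad\alpha'_t(v)=\lfloor\rho(x_v+x'_{t,v})+\theta\rfloor-\alpha(v).$$
These numbers are nonnegative, and their sum is at least $r_t(v)$. Their expectations are $\rho x_v$ and $\rho x'_{t,v}$. Thus the expected total cost is at most $\rho\cdot\mathrm{OPT}$. There are polynomially many outcomes, and we return the cheapest. ∎
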